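\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Oav}{O_{\mathrm{av}}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Sharp Bias Bounds and Second-Order Accuracy\\ for Implicit Langevin Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case $2$-Wasserstein bias of the $\theta$-method discretization of the overdamped Langevin diffusion in high dimensions. For a potential on $\R^d$ with Hessian between $mI$ and $MI$, the bias at step size $h$ is at most a universal constant times $\min\{1,|\theta-\frac12|hM+(hM)^{3/2}\}\sqrt{d/m}$. When $\theta\ge1/2$, this holds for every $h$. A matching lower bound holds when $M/m\ge8$ and $d$ is large. If the Hessian is also Lipschitz, we prove that the trapezoidal scheme $\theta=1/2$ has bias of order $h^2$, which answers a question raised by Wibisono and left open by Hodgkinson, Salomone and Roosta. Non-asymptotic guarantees follow, also when the implicit equation is solved inexactly.
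\end{abstract}

\section{Introduction}

A common way to draw approximate samples from a density $\pi\propto\exp(-f)$ on $\R^d$ is to discretize the overdamped Langevin diffusion
\begin{equation}\label{eq:sde}
\dd X_t=-\nabla f(X_t)\,\dd t+\sqrt2\,\dd W_t ,
\end{equation}
which leaves $\pi$ invariant. Without a Metropolis correction, the resulting chain converges to a different law. The distance from this law to $\pi$, called the \emph{bias}, limits the step size and so determines the cost of sampling. We study the bias of the $\theta$-method
\begin{equation}\label{eq:ila}
X_{k+1}=X_k-h\big[\theta\nabla f(X_{k+1})+(1-\theta)\nabla f(X_k)\big]+\sqrt{2h}\,Z_k ,
\end{equation}
where $\theta\in[0,1]$ and the $Z_k$ are independent standard normal vectors. For $\theta=0$ this is the unadjusted Langevin algorithm (ULA). For $\theta>0$ it is the implicit Langevin algorithm (ILA) of \citet{HSR}, whose step size is twice our $h$.

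Suppose that $mI\preceq\nabla^2f\preceq MI$, and let $\kappa=M/m$. \citet[Theorem~2]{HSR} proved a $2$-Wasserstein guarantee for \eqref{eq:ila} which extends that of \citet{DK} for ULA, and which holds for all $h$ when $\theta\ge1/2$. For $hM\le1$, its bias term has order $\sqrt\kappa\,(hM)^{1/2}\sqrt{d/m}$ whatever the value of $\theta$. It therefore does not explain why $\theta=1/2$ was the best choice in their experiments. \citet{W18} had shown that this choice is unbiased for Gaussian targets, and had suggested that its bias is of second order in general. \citet{HSR} list this as an open problem. For smooth potentials and a fixed smooth test function, second order follows from classical weak error expansions \citep{TT,AVZ}. These expansions do not bound the Wasserstein distance, nor do they track $d$ and $\kappa$. Later work on implicit schemes includes relative entropy bounds for $\theta=1$ under additional smoothness \citep{W19,LLW}, and a Wasserstein bound for the implicit midpoint rule whose bias term is again of order $h^{1/2}$ \citep{Kla}.

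More is known about explicit schemes. For ULA, \citet{DMM} removed the factor $\sqrt\kappa$, and \citet{PW} recently obtained the first-order bound $6hM\sqrt{d/m}$. The work closest to ours is that of \citet{CCLZ} on Heun's method, the explicit predictor--corrector version of the case $\theta=1/2$. For small $hM$, they bound its bias by a multiple of $\sqrt\kappa\,(hM)^{3/2}\sqrt{d/m}$, and show that the exponent $3/2$ is optimal. To reach $\sqrt m\,W_2\le\eta$, their bound requires $\widetilde O(\kappa^{4/3}d^{1/3}\eta^{-2/3})$ steps, while their lower bound is linear in $\kappa$. They attribute the gap to the summation of one-step errors by the triangle inequality. Our argument does not sum one-step errors. We join \eqref{eq:sde} to \eqref{eq:ila} by a family of time-periodic Markov processes, and differentiate the invariant law along this family.

\subsection{Contributions}
\begin{enumerate}
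\item We bound the bias of \eqref{eq:ila} by a universal multiple of
\[
\min\big\{1,\ |\theta-\tfrac12|hM+(hM)^{3/2}\big\}\sqrt{d/m},
\]
with no assumption on third derivatives, and for all step sizes if $\theta\ge1/2$ (Theorem~\ref{thm:upper}). At $\theta=0$ this is the bound of \citet{PW}, up to a constant. At $\theta=1/2$ and small $hM$, it is smaller than the bound of \citet{HSR} by a factor $\sqrt\kappa/(hM)$, and smaller than the bound of \citet{CCLZ} for Heun's method by a factor $\sqrt\kappa$.
\item If the Hessian is Lipschitz, we show that $(hM)^{3/2}$ may be replaced by a multiple of $(hM)^2$ (Theorem~\ref{thm:upper}). This settles the open problem above.
\item We prove that the first bound is sharp jointly in $h$, $\theta$, $m$ and $M$ for $\kappa\ge8$ and large $d$, and that the order $h^2$ in the second is optimal (Theorem~\ref{thm:lower}).
\item We give a non-asymptotic guarantee for the inexact algorithm (Theorem~\ref{thm:inexact}). For $\theta=1/2$, the number of steps falls from $\widetilde O(\kappa^2d\eta^{-2})$ to $\widetilde O(\kappa d^{1/3}\eta^{-2/3})$, and to $\widetilde O(\kappa L^{1/2}d^{1/4}\eta^{-1/2})$ when the Hessian has normalized Lipschitz constant $L$ in the Frobenius norm.
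\end{enumerate}
These results concern the $\theta$-method. Other samplers have better dependence on the dimension \citep{CCLZ,OAI}, and we make no claim about the query complexity of sampling in general. The proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Notation.}
We write $|\cdot|$ and $\ip{\cdot,\cdot}$ for the Euclidean norm and inner product of vectors, and for the Frobenius norm and inner product of matrices. Lipschitz constants refer to these norms. The spectral norm is $\|\cdot\|_\op$, and $\|X\|=(\E|X|^2)^{1/2}$ for random $X$. The distance $W_2(\nu,\pi)$ is the infimum of $\|X-Y\|$ over couplings of $\nu$ and $\pi$. The letters $c,C$ denote positive universal constants, and the constants implied by $\lesssim$ and $O(\cdot)$ are universal as well.

\section{Bias of the Implicit Langevin Algorithm}

Our standing assumption is that of \citet[Theorem~2]{HSR}.

\begin{assumption}\label{ass:1}
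$f\in\mathcal C^2(\R^d)$ and $mI\preceq\nabla^2f(x)\preceq MI$ for all $x$, where $0<m\le M$.
\end{assumption}

The next assumption is optional, since the value $L=\infty$ imposes nothing.

\begin{assumption}\label{ass:2}
For some $L\in[1,\infty]$, we have $|\nabla^2f(x)-\nabla^2f(y)|\le LM^{3/2}|x-y|$ for all $x\neq y$.
\end{assumption}

For finite $L$ this is the strong Hessian Lipschitz condition of \citet{CG}, normalized so that $L$ is scale invariant. For product targets, $L$ does not grow with $d$. A Hessian that is $L_0$-Lipschitz in the spectral norm satisfies the assumption with $L=\max\{1,\sqrt d\,L_0M^{-3/2}\}$.

We consider step sizes $h>0$ with
\begin{equation}\label{eq:step}
(1-2\theta)hM\le1 .
\end{equation}
This is no restriction if $\theta\ge1/2$, and it is half of the stability range if $\theta<1/2$. Under \eqref{eq:step}, the chain has a unique invariant law $\pi_{h,\theta}$ (Lemma~\ref{lem:basic}).

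\subsection{Theoretical analysis of the bias}

Define
\[
b_L=\min\Big\{1,\ |\theta-\tfrac12|\,hM+\min\big\{(hM)^{3/2},\,L(hM)^2\big\}\Big\}.
\]

\begin{theorem}\label{thm:upper}
Let $f$ satisfy Assumptions~\ref{ass:1} and~\ref{ass:2}, with $L=\infty$ allowed. For all $\theta\in[0,1]$ and $h$ satisfying \eqref{eq:step},
\[
W_2(\pi_{h,\theta},\pi)\le C\,b_L\sqrt{d/m}.
\]
\end{theorem}

\begin{remark}
For the trapezoidal scheme, Theorem~\ref{thm:upper} gives, for every $h>0$,
\[
W_2(\pi_{h,1/2},\pi)\le C\min\big\{1,\ (hM)^{3/2},\ L(hM)^2\big\}\sqrt{d/m}.
\]
In particular, the bias is of second order for every $f$ that satisfies Assumption~\ref{ass:1} and has a Lipschitz Hessian.
\end{remark}

We outline the proof. Let $\sigma$ be the $h$-periodic sawtooth function equal to $t-(1-\theta)h$ on $[0,h)$. We construct processes indexed by $\lambda\in[0,1]$ which solve
\[
\dd X_t+\lambda\sigma(t)\,\dd[\nabla f(X_t)]=-\nabla f(X_t)\,\dd t+\sqrt2\,\dd W_t .
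\]
At $\lambda=0$ this is \eqref{eq:sde}. At $\lambda=1$, its values at the times $kh$ follow \eqref{eq:ila} exactly. The $\lambda$-derivative of the invariant law is an average of $\sigma$ against a periodic function of time. The mean of $\sigma$ is $(\theta-\frac12)h$, which produces the first term in $b_L$. The oscillating part of $\sigma$ contributes little, because the process is nearly reversible and so cannot resonate with the time grid.

\subsection{Sharpness}

Some restriction on $\kappa$ is needed for a lower bound, since the trapezoidal scheme is unbiased when $\kappa=1$.

\begin{theorem}\label{thm:lower}
Let $M\ge8m$, and let $\theta\in[0,1]$ and $h$ satisfy \eqref{eq:step}.
\begin{enumerate}
\item[(i)] For every $d\ge Cb_\infty^{-2}$, there is an $f$ satisfying Assumption~\ref{ass:1} with $W_2(\pi_{h,\theta},\pi)\ge c\,b_\infty\sqrt{d/m}$.
\item[(ii)] For every $d\ge1$ and $L\in[1,\infty]$, there is an $f$ satisfying Assumptions~\ref{ass:1} and~\ref{ass:2} with $W_2(\pi_{h,\theta},\pi)\ge c\,b_L\sqrt{d/M}$.
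\end{enumerate}
\end{theorem}

By part (i), no bound of the form $B(h,\theta,m,M)\sqrt d$ under Assumption~\ref{ass:1} improves on Theorem~\ref{thm:upper} by more than a constant when $\kappa\ge8$. In particular, stability at large step sizes does not bring worst-case accuracy: once $hM\ge1$, the bias can be as large as $c\sqrt{d/m}$. By part (ii), for bounded $\kappa\ge8$, Theorem~\ref{thm:upper} is sharp in every dimension and for every $L$. The design of our examples, oscillatory coordinates coupled to one weakly confined coordinate, was used for Heun's method by \citet{CCLZ}.

\section{Guarantees for the Inexact Algorithm}

In practice, \eqref{eq:ila} is solved only approximately. The inexact algorithm (i-ILA) of \citet{HSR} accepts any $X_{k+1}$ with
\begin{equation}\label{eq:inexact}
\big|X_{k+1}-X_k+h[\theta\nabla f(X_{k+1})+(1-\theta)\nabla f(X_k)]-\sqrt{2h}\,Z_k\big|\le h\epsilon .
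\end{equation}
As in that work, let
\[
\kappa_h=\frac{1+\theta hM}{1+\theta hm},\qquad
\rho=\max_{z\in[m,M]}\Big|\frac{1-(1-\theta)hz}{1+\theta hz}\Big| .
\]
Condition \eqref{eq:step} implies $\rho<1$.

\begin{theorem}\label{thm:inexact}
In the setting of Theorem~\ref{thm:upper}, let $\nu_n$ be the law of the $n$-th iterate of \eqref{eq:inexact}. Then
\[
W_2(\nu_n,\pi)\le\kappa_h\rho^n\,W_2(\nu_0,\pi)+\frac{h\epsilon}{(1-\rho)(1+\theta hm)}+C(1+\kappa_h\rho^n)\,b_L\sqrt{d/m}.
\]
\end{theorem}

The first term is the same as in \citet[Theorem~2]{HSR}. Their second term is larger by the factor $\kappa_h$, and their third is at least $c\,\kappa_h\sqrt\kappa\,\min\{1,(hM)^{1/2}\}\sqrt{d/m}$.

\begin{remark}
If $hM\le1$, then $\kappa_h\le2$, $\rho\le e^{-hm/2}$, and the second term equals $\epsilon/m$. Take $\theta=1/2$, $0<\eta\le\sqrt d$, $\epsilon=\eta\sqrt m/3$ and $hM=c\max\{(\eta^2/d)^{1/3},(\eta^2/(L^2d))^{1/4}\}$. Then $\sqrt m\,W_2(\nu_n,\pi)\le\eta$ as soon as
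\[
n\ge C\kappa\min\Big\{\frac{d^{1/3}}{\eta^{2/3}},\ \frac{L^{1/2}d^{1/4}}{\eta^{1/2}}\Big\}\log\Big(2+\frac{\sqrt m\,W_2(\nu_0,\pi)}{\eta}\Big).
\]
At these step sizes, fixed-point iteration at least halves the residual in \eqref{eq:inexact} with each gradient evaluation.
\end{remark}

\section{Conclusions}

Under strong convexity and a Lipschitz gradient, the worst-case bias of the $\theta$-method is of order $h$ for each fixed $\theta\ne1/2$, and of order $h^{3/2}$ for $\theta=1/2$. A Lipschitz Hessian raises the latter order to $h^2$. This accounts for the observed advantage of the trapezoidal scheme at small step sizes. It also quantifies the practice of taking $\theta$ slightly above $1/2$ for damping: the order $3/2$ is retained exactly when $|\theta-\frac12|\lesssim\sqrt{hM}$.

A factor $\sqrt\kappa$ remains between our upper and lower bounds in two situations, namely when $L$ is finite and when $d$ is below the threshold in Theorem~\ref{thm:lower}(i). It would also be useful to identify classes of non-Gaussian targets for which steps with $hM\gg1$ are accurate.

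\appendix
\section{Proofs}\label{sec:proofs}

Write $g=\nabla f$ and $H=\nabla^2f$. For $s>-1/M$, the map $T_s(x)=x+sg(x)$ is a diffeomorphism of $\R^d$. The vector field $g_s=g\circ T_s^{-1}$ satisfies
\begin{equation}\label{eq:gs}
\nabla g_s=\big[H(I+sH)^{-1}\big]\circ T_s^{-1},\qquad \partial_sg_s=-(\nabla g_s)\,g_s .
\end{equation}

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{ass:1} and \eqref{eq:step}, the chain \eqref{eq:ila} has a unique invariant law $\pi_{h,\theta}$, and $W_2(\pi_{h,\theta},\pi)\le3\sqrt{d/m}$. The iterates of \eqref{eq:inexact} satisfy
\begin{equation}\label{eq:contract}
W_2(\nu_n,\pi_{h,\theta})\le\kappa_h\rho^nW_2(\nu_0,\pi_{h,\theta})+\frac{h\epsilon}{(1-\rho)(1+\theta hm)} .
\end{equation}
\end{lemma}

\begin{proof}
In the variable $U_k=T_{\theta h}(X_k)$, the chain reads $U_{k+1}=U_k-hg_{\theta h}(U_k)+\sqrt{2h}Z_k$. By \eqref{eq:gs}, the map $u\mapsto u-hg_{\theta h}(u)$ is $\rho$-Lipschitz. Hence there is a unique stationary solution, which is a square-integrable function of the past noise. An inexact step adds an error of norm at most $h\epsilon$ to this recursion. The maps $T_{\theta h}$ and $T_{\theta h}^{-1}$ have Lipschitz constants at most $1+\theta hM$ and $(1+\theta hm)^{-1}$, so synchronous coupling gives \eqref{eq:contract}.

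Let $x^*$ minimize $f$, and let $X\sim\pi_{h,\theta}$. Stationarity gives
\[
\|X-x^*+\theta hg(X)\|^2=\|X-x^*-(1-\theta)hg(X)\|^2+2hd,
\]
that is, $\E\ip{X-x^*,g(X)}+(\theta-\frac12)h\|g(X)\|^2=d$. Since $|g(x)|^2\le M\ip{x-x^*,g(x)}$, condition \eqref{eq:step} yields $m\|X-x^*\|^2\le\E\ip{X-x^*,g(X)}\le2d$. Under $\pi$ the same expectation equals $d$, and the bound on $W_2$ follows from the triangle inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper} (Upper Bound)}

By rescaling space and time we take $M=1$, so that $m=1/\kappa$. If $h>1/30$, then $b_L\ge c$ and Lemma~\ref{lem:basic} suffices. So let $h\le1/30$, and put
\[
\gamma=\min\{\sqrt h,\ Lh\}\ \ge h .
\]
We may assume that $f$ is smooth, with bounded derivatives of every order $\ge2$. Indeed, mollification preserves both assumptions and changes $g$ by a uniformly small amount. The resulting changes in $\pi$ and $\pi_{h,\theta}$ tend to zero in $W_2$, by synchronous coupling and by \eqref{eq:contract} respectively.

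\paragraph{The interpolating process.}
Fix $\lambda\in[0,1]$. Let $\sigma$ be $h$-periodic with $\sigma(t)=t-(1-\theta)h$ on $[0,h)$, and set
\[
s(t)=\lambda\sigma(t),\qquad \mu(\dd t)=(1-\lambda)\,\dd t+\lambda h\sum_{k\in\mathbb Z}\delta_{kh}(\dd t).
\]
Then $|s|\le h$ and $\dd s=\dd t-\mu(\dd t)$. For a two-sided Brownian motion $W$, consider
\begin{equation}\label{eq:U}
U_t=T_{s(t)}(X_t),\qquad \dd U_t=-g(X_t)\,\mu(\dd t)+\sqrt2\,\dd W_t .
\end{equation}
Between the grid times $kh$, the process $U$ is a diffusion with drift $-(1-\lambda)g_{s(t)}$. At a grid time it jumps from $u$ to $u-\lambda hg_{\lambda\theta h}(u)$. This jump matches that of $s$, so $X$ is a continuous Markov process. For $\lambda=0$, $X$ solves \eqref{eq:sde}. For $\lambda=1$, the sequence $(X_{kh})$ solves \eqref{eq:ila}. Define
\[
G_t=g(X_t),\qquad A_t=(I+s(t)H(X_t))^{-1},\qquad K_t=H(X_t)A_t=\nabla g_{s(t)}(U_t).
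\]
We have $\|A_t-I\|_\op\le2h$ and $\frac m2I\preceq K_t\preceq2I$. The Jacobian $J_{t,t'}=\partial U_{t'}/\partial U_t$ solves $\dd J_{t,r}=-K_{r-}J_{t,r-}\,\mu(\dd r)$, so
\begin{equation}\label{eq:J}
\|J_{t,t'}\|_\op\le e^{-m\mu((t,t'])/2},\qquad \|J_{t,t'}-I\|_\op\le2\mu((t,t']).
\end{equation}
By \eqref{eq:J}, the solutions started from a fixed point at time $-nh$ converge as $n\to\infty$. From now on $X$ denotes the limit, whose law is invariant under time shifts by $h$. The derivatives of the flow in $\lambda$ and in the starting point solve linear equations with the same contractive part. Consequently $X_t$ is continuously differentiable in $\lambda$ in mean square, $X_t$ and $\xi_t=\partial_\lambda X_t$ have bounded moments of all orders, and all derivatives of $J_{t,t'}$ in the starting point decay exponentially in $t'-t$. We use these facts only qualitatively.

For a function $a$ on $[0,h)$, write $\av(a)=h^{-1}\int_0^ha(t)\,\dd t$, and write $a=\Oav(\varepsilon)$ if $\av|a|\lesssim\varepsilon$. For a process $N$, let $\|N\|_*^2=\av(\|N_t\|^2)$.

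Let $p_t$ be the density of $U_t$, and put
\[
S_t=\nabla\log p_t(U_t),\qquad j_t=G_t+S_t .
\]
The process $j$ measures the failure of reversibility, and vanishes when $\lambda=0$. The density $p_0$ is bounded and has a finite second moment, so its entropy is finite. We may therefore use the following standard facts on diffusions with smooth Lipschitz drift \citep{Fol,HP}. The density is smooth and positive, $\|S\|_*<\infty$, and between grid times
\begin{equation}\label{eq:entropy}
\frac{\dd}{\dd t}\int p_t\log p_t=-\|S_t\|^2+(1-\lambda)\E\tr K_t .
\end{equation}
Moreover, the process $\widetilde W_t=W_t+\sqrt2\int_0^tS_r\,\dd r$, read backwards in time, is a Brownian motion for the backward filtration of $U$. This holds on each period, and extends across grid times by the Markov property, the jumps being deterministic and invertible. Finally, for almost every $t$ we have the integration by parts formula $\E\dv F(U_t)=-\E\ip{F(U_t),S_t}$, whenever $F$ and $\nabla F$ are continuous and grow at most polynomially.

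The first three lemmas show that $X$ is close to an Euler step in both directions of time.

\begin{lemma}\label{lem:incr}
For all $t$ and $0<\delta\le h$, we have $\|G_t\|\lesssim\sqrt d$, $\|X_{t+\delta}-X_t\|\lesssim\sqrt{hd}$, and
\begin{equation}\label{eq:euler}
X_{t+\delta}=X_t-\delta G_t+\sqrt2(W_{t+\delta}-W_t)+e,\qquad\|e\|\lesssim h^{3/2}\sqrt d .
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar G=\sup_t\|G_t\|<\infty$. By \eqref{eq:U}, $\|X_{t+\delta}-X_t\|\le D:=3h\bar G+\sqrt{2hd}$. Since $\dd s=\dd t-\mu(\dd t)$, the identity in \eqref{eq:euler} holds with
\[
e=-\int_{(t,t+\delta]}(G_r-G_t)\,\mu(\dd r)-s(t+\delta)(G_{t+\delta}-G_t),\qquad\text{so}\quad\|e\|\le2hD .
\]
By periodicity and $H\preceq I$,
\[
0=\E f(X_{t+h})-\E f(X_t)\le-h\|G_t\|^2+2hD\bar G+D^2/2 .
\]
Thus $\bar G^2\le15h\bar G^2+2\sqrt{2hd}\,\bar G+2d$. This gives $\bar G\lesssim\sqrt d$ and $D\lesssim\sqrt{hd}$.
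\end{proof}

\begin{lemma}\label{lem:current}
$\|j\|_*\lesssim\gamma\sqrt d$. In particular, $\|S\|_*\lesssim\sqrt d$.
\end{lemma}

\begin{proof}
Let $\Psi$ be smooth with polynomially bounded derivatives. The function $\Psi\circ T_{s(t)}^{-1}$ has gradient $A_t\nabla\Psi(X_t)$ and time derivative $-\lambda\ip{A_t\nabla\Psi(X_t),G_t}$ at $U_t$. It\^o's formula and integration by parts give
\begin{equation}\label{eq:speed}
\frac{\dd}{\dd t}\E\Psi(X_t)=-\E\ip{A_t\nabla\Psi(X_t),j_t}.
\end{equation}
For Lipschitz $\Psi$ and $0\le t\le h$, it follows that
\begin{equation}\label{eq:lipdiff}
|\E\Psi(X_t)-\E\Psi(X_0)|\le2h\Lip(\Psi)\|j\|_* .
\end{equation}
Add \eqref{eq:entropy} to \eqref{eq:speed} with $\Psi=f$. Using $\E\tr K_t=-\E\ip{G_t,S_t}$ and $A_t=I-s(t)K_t$, we get
\[
\frac{\dd}{\dd t}\Big(\int p_t\log p_t+\E f(X_t)\Big)=-\|j_t\|^2+s(t)\E\ip{K_tG_t,j_t}-\lambda\E\varphi_{s(t)}(X_t),
\]
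where $\varphi_s=\tr[H(I+sH)^{-1}]=\partial_s\log\det(I+sH)$. Integrate over $(0,h)$. The laws of $U_0$ and $U_{h-}$ are the images of the law of $X_0$ under $T_{s(0)}$ and $T_{s(h-)}$. By a change of variables, the left side therefore integrates to $-\lambda\int_0^h\E\varphi_{s(t)}(X_0)\,\dd t$. Hence
\begin{equation}\label{eq:jbound}
\|j\|_*^2\lesssim h\sqrt d\,\|j\|_*+\Omega,\qquad
\Omega:=\sup_{|s|\le h,\ 0\le t\le h}|\E\varphi_s(X_t)-\E\varphi_s(X_0)| .
\end{equation}

If $L<\infty$, the derivative of $\varphi_s$ in a unit direction $w$ is $\ip{\partial_wH,(I+sH)^{-2}}=O(L\sqrt d)$. Then \eqref{eq:lipdiff} gives $\Omega\lesssim Lh\sqrt d\,\|j\|_*$, and so $\|j\|_*\lesssim Lh\sqrt d$.

For the other bound, let $Z=(W_{t+h}-W_t)/\sqrt h$. Given $X_t$ and the Brownian bridge on $[t,t+h]$, the vector $X_{t+h}$ is a function of $Z$ with Jacobian
\[
\sqrt{2/h}\;A_{t+h}\int_t^{t+h}J_{r,t+h}\,\dd r=\sqrt{2h}\,(I+O(h)),
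\]
where the error is in the spectral norm. Gaussian integration by parts gives $\E\ip{Z,G_{t+h}}=\sqrt{2h}\,(\E\tr H(X_{t+h})+O(hd))$. Now use \eqref{eq:euler}, periodicity, and $\varphi_s=\tr H+O(hd)$ to obtain
\[
\E\varphi_s(X_t)=\E\Psi(X_t)+O(hd),\qquad
\Psi(x)=(2h)^{-1/2}\,\E\ip{Z,\,g(x-hg(x)+\sqrt{2h}Z)} .
\]
Since $\Lip(\Psi)\le\sqrt{d/h}$, \eqref{eq:lipdiff} gives $\Omega\lesssim hd+\sqrt{hd}\,\|j\|_*$. By \eqref{eq:jbound}, $\|j\|_*\lesssim\sqrt{hd}$.
\end{proof}

For $0<\delta\le h$, let $Q_\delta B(x)=\E B(x-\delta g(x)+\sqrt{2\delta}Z)$, with $Z$ standard normal. This operator increases neither supremum norms nor Lipschitz constants.

\begin{lemma}\label{lem:reverse}
For a Lipschitz matrix field $B$, all $t$, $0<\delta\le h$, and either choice of sign,
\[
\big\|\E[B(X_{t\pm\delta})\mid X_t]-Q_\delta B(X_t)\big\|\lesssim\Lip(B)\,h^{3/2}\sqrt d .
\]
\end{lemma}

\begin{proof}
The plus sign follows from \eqref{eq:euler}. For the minus sign, apply \eqref{eq:euler} on $[t-\delta,t]$ and substitute $\dd W=\dd\widetilde W-\sqrt2(j-G)\,\dd t$. This gives
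\[
X_{t-\delta}=X_t+\delta G_{t-\delta}+2\int_{t-\delta}^t(j_r-G_r)\,\dd r-\sqrt2(\widetilde W_t-\widetilde W_{t-\delta})-e .
\]
By Lemmas~\ref{lem:incr} and~\ref{lem:current}, this is within $O(h^{3/2}\sqrt d)$ of $X_t-\delta G_t-\sqrt2(\widetilde W_t-\widetilde W_{t-\delta})$ in the norm $\|\cdot\|$. The increment of $\widetilde W$ has law $\mathcal N(0,\delta I)$ and is independent of $X_t$.
\end{proof}

\paragraph{The derivative in $\lambda$.}
Fix a smooth, compactly supported vector field $\psi$ with $\|\psi(X_0)\|\le1$. To compute $\E\ip{\psi(X_0),\xi_0}$, introduce the adjoint field
\[
v_t(u)=h\sum_{k:\,kh>t}\E\big[J_{t,kh-}^\top A_{kh-}\,\psi(X_{kh})\,\big|\,U_t=u\big],\qquad V_t=v_t(U_t),\qquad Y_t=\nabla v_t(U_t).
\]
The field $v$ is $h$-periodic in $t$. It is smooth in $u$, and bounded together with its derivatives. By the Markov property, $J_{0,t}^\top V_t$ is a martingale on $[0,h)$. Thus, between grid times and at a grid time respectively,
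\begin{equation}\label{eq:V}
\dd V_t=(1-\lambda)K_tV_t\,\dd t+\sqrt2\,Y_t\,\dd W_t,\qquad
V_{0-}=(I-\lambda hK_{0-})V_0+hA_{0-}\psi(X_0).
\end{equation}
The next estimate yields $\sqrt\kappa$ rather than $\kappa$ because it retains the full dissipation $\ip{V,KV}$. \citet{PW} use the same device in their coupling argument.

\begin{lemma}\label{lem:energy}
$\|Y\|_*\lesssim\sqrt\kappa$, $\ \sqrt{1-\lambda}\,\|KV\|_*\lesssim\sqrt\kappa$, and $\|V_{0-}-V_0\|\lesssim h\sqrt\kappa$.
\end{lemma}

\begin{proof}
By the first part of \eqref{eq:V}, $\|V_t\|$ is nondecreasing on $[0,h)$, and
\[
\|V_{h-}\|^2-\|V_0\|^2=2h(1-\lambda)\|K^{1/2}V\|_*^2+2h\|Y\|_*^2 .
\]
By the second part, and since $0\preceq\lambda hK_{0-}\preceq I$,
\[
\|V_{0-}\|^2\le\|V_0\|^2-\lambda h\|K_{0-}^{1/2}V_0\|^2+4h\|V_0\|+4h^2 .
\]
As $\|V_{h-}\|=\|V_{0-}\|$, we obtain
\[
2(1-\lambda)\|K^{1/2}V\|_*^2+\lambda\|K_{0-}^{1/2}V_0\|^2+2\|Y\|_*^2\le4\|V_0\|+4h .
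\]
The left side is at least $\frac m2\|V_0\|^2$. Hence $\|V_0\|\lesssim\kappa$, and the left side is $O(\kappa)$. The claims follow from $K\preceq2I$ and \eqref{eq:V}.
\end{proof}

\begin{lemma}\label{lem:response}
$\E\ip{\psi(X_0),\xi_0}=\av\big(\sigma(t)\,[\E\ip{K_tV_t,j_t}-\E\ip{Y_t,K_t}]\big)$.
\end{lemma}

\begin{proof}
Let $\zeta_t=A_t^{-1}\xi_t=\partial_\lambda U_t-\sigma(t)G_t$, so that $\partial_\lambda G_t=K_t\zeta_t$. Between grid times, differentiating \eqref{eq:U} in $\lambda$ and applying It\^o's formula with \eqref{eq:gs} gives
\[
\dd\zeta_t=-(1-\lambda)K_t\zeta_t\,\dd t-\sigma(t)\,\dd G_t,\qquad
\dd G_t=\big(\Delta g_{s(t)}(U_t)-K_tG_t\big)\dd t+\sqrt2K_t\,\dd W_t .
\]
Together with \eqref{eq:V}, this yields
\[
\frac{\dd}{\dd t}\E\ip{V_t,\zeta_t}=-\sigma(t)\big[\E\ip{V_t,\Delta g_{s(t)}(U_t)-K_tG_t}+2\E\ip{Y_t,K_t}\big].
\]
By integration by parts, $\E\ip{V_t,\Delta g_{s(t)}(U_t)}=-\E\ip{Y_t,K_t}-\E\ip{V_t,K_tS_t}$. So the right side equals $\sigma(t)[\E\ip{K_tV_t,j_t}-\E\ip{Y_t,K_t}]$.

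Since $\xi$ is continuous, $\zeta_0=(I-\lambda hK_{0-})\zeta_{0-}$. By \eqref{eq:V}, $\ip{V_{0-},\zeta_{0-}}-\ip{V_0,\zeta_0}=h\ip{\psi(X_0),\xi_0}$. Integrating over $(0,h)$ and using periodicity completes the proof.
\end{proof}

\paragraph{Absence of resonance.}
For a bounded matrix field $B$, define the $h$-periodic function
\[
\Gamma_B(t)=\E\ip{Y_t,B(X_t)} .
\]
We need to show that $\Gamma_H$ is nearly orthogonal to the oscillating part of $\sigma$. The first step is that $Y$ is close to a martingale.

\begin{lemma}\label{lem:mart}
There is an $h$-periodic function $a=\Oav(\sqrt{h\kappa})$ such that, for $t<t'\le t+3h$ and bounded $B$,
\begin{equation}\label{eq:mart1}
|\Gamma_B(t)-\E\ip{Y_{t'},B(X_t)}|\lesssim\big(h\|Y_{t'}\|+a(t)\big)\|B(X_t)\| .
\end{equation}
If $L<\infty$, then also, for almost every $t$,
\begin{equation}\label{eq:mart2}
|\Gamma_H(t)-\E\ip{Y_{t'},H(X_t)}|\lesssim h\sqrt d\,\|Y_{t'}\|+h\sqrt\kappa\,\big(L\sqrt d+\|S_t\|\big).
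\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:V}, $v_t(u)=\E[V_{t'}\mid U_t=u]+R(u)$, where
\[
R(u)=\E\Big[-(1-\lambda)\int_t^{t'}K_rV_r\,\dd r+\sum_{kh\in(t,t']}(V_{kh-}-V_{kh})\ \Big|\ U_t=u\Big].
\]
Differentiating in $u$ gives $Y_t=\E[Y_{t'}J_{t,t'}\mid U_t]+\nabla R(U_t)$. By \eqref{eq:J}, it remains to bound $\E\ip{\nabla R(U_t),B(X_t)}$.

We use the reverse Poincar\'e argument \citep{BGL}. For a smooth scalar $F$, bounded together with its derivatives, let $F_q(u)=\E[F(U_r)\mid U_q=u]$ for $t\le q\le r$. Then $F_q(U_q)$ is a continuous martingale, and $\nabla F_t(U_t)=\E[J_{t,q}^\top\nabla F_q(U_q)\mid U_t]$ with $\|J_{t,q}\|_\op\le1$. Therefore
\[
\|F(U_r)\|^2\ge2\int_t^r\|\nabla F_q(U_q)\|^2\,\dd q\ge2(r-t)\|\nabla F_t(U_t)\|^2 .
\]
Apply this to each coordinate of each term of $R$. With $t^+$ the first grid time after $t$, we get
\[
\|\nabla R(U_t)\|\lesssim a(t):=(1-\lambda)\int_t^{t+3h}\frac{\|K_rV_r\|}{\sqrt{r-t}}\,\dd r+\frac{\|V_{0-}-V_0\|}{\sqrt{t^+-t}} .
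\]
By Lemma~\ref{lem:energy} and periodicity, $\av(a)\lesssim\sqrt{h\kappa}$. This proves \eqref{eq:mart1}.

For \eqref{eq:mart2}, integration by parts and the symmetry of $\nabla^3f$ give
\[
\E\ip{\nabla R(U_t),H(X_t)}=-\E\ip{R(U_t),\,w+H(X_t)S_t},\qquad w_i=\ip{\partial_iH(X_t),A_t}.
\]
Here $|w|\le L|A_t|\le2L\sqrt d$, while $\|R(U_t)\|\lesssim h\sqrt\kappa$ by Lemma~\ref{lem:energy}.
\end{proof}

Call an $h$-periodic function $\omega$ \emph{alternating} if $|\omega|\le1$ and there is a $\delta\in(0,h]$ with $\omega(t+\delta)=-\omega(t)$ for all $t$. In that case, for every bounded $h$-periodic $\Gamma$,
\begin{equation}\label{eq:cancel}
\av\big(\omega(t)\,[\Gamma(t)+\Gamma(t-\delta)]\big)=0 .
\end{equation}

\begin{lemma}\label{lem:osc}
Let $B$ be a bounded matrix field with $\Lip(B)\le\beta$ and $\sup_t\|B(X_t)\|\le\beta\sqrt{hd}$. Then $|\av(\omega\Gamma_B)|\lesssim\beta h\sqrt{\kappa d}$ for every alternating $\omega$.
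\end{lemma}

\begin{proof}
Let $q=1-\sqrt h$ and $F=\sum_{n\ge0}(-q)^nQ_\delta^nB$. Then $F$ is bounded, $\Lip(F)\le\beta/\sqrt h$, and
\[
B=F+qQ_\delta F .
\]
When Lemma~\ref{lem:reverse} is applied to $F$, its error is at most $\varepsilon:=C\beta h\sqrt d$.

We first bound $\|F(X_t)\|$. Let $\alpha$ and $\alpha'$ be the conditional expectations of $F(X_t)$ and $F(X_{t+\delta})$ given $X_{t+\delta/2}$. Both are within $\varepsilon$ of $Q_{\delta/2}F(X_{t+\delta/2})$. By the Markov property,
\[
\E\ip{F(X_t),F(X_{t+\delta})}=\E\ip{\alpha,\alpha'}\ge-\tfrac14\|\alpha-\alpha'\|^2\ge-\varepsilon^2 .
\]
Using Lemma~\ref{lem:reverse} once more,
\[
\|F(X_t)\|^2=\E\ip{F(X_t),B(X_t)-qQ_\delta F(X_t)}\le\|F(X_t)\|\,(\beta\sqrt{hd}+\varepsilon)+\varepsilon^2 .
\]
Hence $\|F(X_t)\|\lesssim\beta\sqrt{hd}$ for all $t$. The same bound holds for $Q_\delta F=(B-F)/q$.

Now use in turn $1-q=\sqrt h$, Lemma~\ref{lem:reverse} with the minus sign, and \eqref{eq:mart1}. As $\|Y\|_*\lesssim\sqrt\kappa$ and $Y_t$ is a function of $X_t$,
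\begin{align*}
\Gamma_B(t)&=\Gamma_F(t)+\Gamma_{Q_\delta F}(t)+\Oav(\beta h\sqrt{\kappa d})\\
&=\Gamma_F(t)+\E\ip{Y_t,F(X_{t-\delta})}+\Oav(\beta h\sqrt{\kappa d})\\
&=\Gamma_F(t)+\Gamma_F(t-\delta)+\Oav(\beta h\sqrt{\kappa d}).
\end{align*}
The result follows from \eqref{eq:cancel}.
\end{proof}

\begin{lemma}\label{lem:oscH}
$|\av(\omega\Gamma_H)|\lesssim\gamma\sqrt{\kappa d}$ for every alternating $\omega$.
\end{lemma}

\begin{proof}
\emph{The bound $Lh\sqrt{\kappa d}$.} Suppose that $L<\infty$, and let $B=\frac12(H-Q_\delta H)$. Then $\Lip(B)\le L$ and $|B(x)|\le L(h|g(x)|+\sqrt{2hd})$, so Lemma~\ref{lem:osc} applies with $\beta=CL$. By Lemma~\ref{lem:reverse} and \eqref{eq:mart2}, $\Gamma_{Q_\delta H}(t)=\Gamma_H(t-\delta)+\Oav(Lh\sqrt{\kappa d})$. Therefore
\[
\Gamma_H(t)=\Gamma_B(t)+\tfrac12[\Gamma_H(t)+\Gamma_H(t-\delta)]+\Oav(Lh\sqrt{\kappa d}),
\]
and \eqref{eq:cancel} gives the bound.

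\emph{The bound $\sqrt{h\kappa d}$.} Let $P_r$ denote convolution with $\mathcal N(0,2rI)$. For a Lipschitz vector field $w$, we have $P_r\nabla w(x)=(2r)^{-1/2}\E[w(x+\sqrt{2r}Z)Z^\top]$. The coordinates of $Z$ are orthonormal, so Bessel's inequality gives the dimension-free estimate
\begin{equation}\label{eq:bessel}
|P_r\nabla w(x)-P_r\nabla\tilde w(\tilde x)|\le(2r)^{-1/2}\,\|w(x+\sqrt{2r}Z)-\tilde w(\tilde x+\sqrt{2r}Z)\| .
\end{equation}
In particular, $B=P_hH$ satisfies the hypotheses of Lemma~\ref{lem:osc} with $\beta=h^{-1/2}$. So it suffices to prove that $\Gamma_H-\Gamma_B=\Oav(\sqrt{h\kappa d})$.

Choose $t_*\in(2h,3h)$ with $\|Y_{t_*}\|\le\|Y\|_*$, and let $0<t<h$. Since $\Gamma_B(t)=\Gamma_B(t+h)$, two applications of \eqref{eq:mart1} and the Markov property give
\[
\Gamma_H(t)-\Gamma_B(t)=\E\big\langle Y_{t_*},\ \E[H(X_t)\mid X_{t+h}]-B(X_{t+h})\big\rangle+\Oav(\sqrt{h\kappa d}).
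\]
As $|H(X_t)-K_t|\le2h\sqrt d$, it remains to show that
\begin{equation}\label{eq:smooth}
\big\|\E[K_t\mid X_{t+h}]-B(X_{t+h})\big\|=\Oav(\sqrt{hd}).
\end{equation}

Freeze $s=s(t)=s(t+h)$, and let $\Phi_r=P_{r-t}\nabla g_s$ for $t\le r\le t+h$. Then $\Phi_t(U_t)=K_t$ and $\partial_r\Phi_r=\Delta\Phi_r$. By \eqref{eq:bessel}, $\Lip(\Phi_r)\lesssim(r-t)^{-1/2}$. In reversed time, $U$ is driven by $\widetilde W$ and has drift $(1-\lambda)G_r+2S_r$. On $[t,t+h]$ it has one jump, at $r=h$, of size $\lambda h|G_h|$. Apply It\^o's formula to $\Phi_r(U_r)$ in reversed time, from $t+h$ down to $t$. The time derivative cancels the Laplacian, and we obtain
\[
\big\|\E[K_t\mid X_{t+h}]-\Phi_{t+h}(U_{t+h})\big\|\lesssim\int_t^{t+h}\frac{\sqrt d+\|S_r\|}{\sqrt{r-t}}\,\dd r+\frac{h\sqrt d}{\sqrt{h-t}}=\Oav(\sqrt{hd}).
\]
Finally, $|T_s^{-1}(T_s(x)+z)-(x+z)|\le2h|z|$, so $|g_s(T_s(x)+z)-g(x+z)|\le2h|z|$. By \eqref{eq:bessel}, $|\Phi_{t+h}(U_{t+h})-B(X_{t+h})|\le2h\sqrt d$. This proves \eqref{eq:smooth}.
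\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\omega_n(t)$ be $+1$ or $-1$ according as the $n$-th binary digit of the fractional part of $t/h$ is $1$ or $0$. Then $\omega_n$ is alternating with $\delta=2^{-n}h$, and
\[
\sigma=(\theta-\tfrac12)h+h\sum_{n\ge1}2^{-n-1}\omega_n .
\]
By Lemma~\ref{lem:energy}, $\Gamma_H=\Oav(\sqrt{\kappa d})$ and $\E\ip{Y_t,K_t}=\Gamma_H(t)+\Oav(h\sqrt{\kappa d})$. Lemma~\ref{lem:oscH} then gives
\[
|\av(\sigma(t)\,\E\ip{Y_t,K_t})|\lesssim h\big(|\theta-\tfrac12|+\gamma\big)\sqrt{\kappa d}.
\]
The other term in Lemma~\ref{lem:response} is at most $h\|KV\|_*\|j\|_*\lesssim(1-\lambda)^{-1/2}h\gamma\sqrt{\kappa d}$, by Lemmas~\ref{lem:current} and~\ref{lem:energy}. Taking the supremum over $\psi$, we find for $\lambda<1$ that
\[
\big\|\E[\xi_0\mid X_0]\big\|\lesssim(1-\lambda)^{-1/2}\,h\big(|\theta-\tfrac12|+\gamma\big)\sqrt{\kappa d}.
\]
As $\lambda$ runs from $0$ to $1$, the law of $X_0$ moves from $\pi$ to $\pi_{h,\theta}$, and it solves the continuity equation with velocity field $\E[\xi_0\mid X_0=x]$. The $W_2$ distance between the endpoints of such a curve is at most the integral of the $L^2$ norm of its velocity \citep[Theorem~8.3.1]{AGS}. Since $(1-\lambda)^{-1/2}$ is integrable,
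\[
W_2(\pi_{h,\theta},\pi)\lesssim\big(|\theta-\tfrac12|h+\min\{h^{3/2},Lh^2\}\big)\sqrt{\kappa d}.
\]
This is the claim for $M=1$ and $h\le1/30$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} (Lower Bounds)}

Here we rescale so that $M=2$. Then $m\le1/4$, and \eqref{eq:step} reads $(\frac12-\theta)h\le\frac14$. For a potential $u$ on $\R$, let $\pi^u$ and $\pi^u_{h,\theta}$ be the invariant laws of the diffusion and of the scheme.

\begin{lemma}\label{lem:1d}
For every $L\in[1,\infty]$, there are smooth functions $u,\chi$ on $\R$ and a number $\ell>0$ such that
\[
\tfrac12\le u''\le\tfrac32,\qquad|u'''|\le L,\qquad|\chi|\le\ell,\qquad|\chi'|\le1,\qquad|\chi''|\le1/\ell,
\]
and $\Delta:=|\pi^u_{h,\theta}(\chi)-\pi^u(\chi)|\ge c\,b_L$.
\end{lemma}

\begin{proof}
\emph{(a) A Gaussian target.} Take $u(y)=y^2/2$, $\chi=\cos$ and $\ell=1$. The law $\pi^u_{h,\theta}$ is centered normal with variance $(1+(\theta-\frac12)h)^{-1}$, so $\Delta\gtrsim\min\{1,|\theta-\frac12|h\}$. This suffices if $|\theta-\frac12|h\ge1$. It also suffices if $\theta<1/4$, because then $h\le1$. Assume from now on that neither holds.

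\emph{(b) Large steps.} Let $u''(y)=1+\frac12\tanh y$ and $u'(0)=0$. Under $\pi^u$, the two tails of $u'(y)$ decay at different Gaussian rates, so its law is not symmetric. Hence there is a fixed $t_0$ with $\pi^u(\sin(t_0u'))\ne0$. Take $\ell=1$, and let $\chi$ be a small fixed multiple of $\sin(t_0u')$. For the stationary scheme,
\[
\tfrac h2[u'(X_0)+u'(X_1)]=X_0-X_1-(\theta-\tfrac12)h[u'(X_1)-u'(X_0)]+\sqrt{2h}Z_0,
\]
and $\|X_0\|\lesssim1$ by Lemma~\ref{lem:basic}. For $h\ge1$ we get $\|u'(X_0)+u'(X_1)\|\lesssim h^{-1/2}$. Since the sine is odd, $|\pi^u_{h,\theta}(\chi)|\lesssim h^{-1/2}$. Thus $\Delta\ge c$ for all $h$ above a universal constant $h_1$.

\emph{(c) Steps $h\le h_1$.} For a large universal constant $N\ge2$, put
\[
\tau=\frac{h}{1+\theta h},\qquad\ell=\frac{\sqrt h}{N(1+\theta h)},\qquad a=\min\{\tfrac12,L\ell\},
\]
and let $u(y)=y^2/2+a\ell^2\cos(y/\ell)$ and $\chi(y)=\ell\cos(y/\ell)$. These satisfy the required derivative bounds. As $\theta\ge1/4$, we have $\ell\le1/N$, $\ell\le a$, $\ell^2\le\tau/N^2$ and $\tau\le N\sqrt{h_1}\,a$. The density of $\pi^u$ relative to $\mathcal N(0,1)$ lies between $e^{-2a\ell^2}$ and $e^{2a\ell^2}$, so
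\begin{equation}\label{eq:true}
|\pi^u(\chi)|/\ell\le e^{-1/(2\ell^2)}+e^{2a\ell^2}-1\lesssim a\ell^2\le a\tau/N^2 .
\end{equation}

For the stationary scheme, $U_k=X_k+\theta hu'(X_k)$ satisfies
\[
U_{k+1}=(1-\tau)U_k+\tau a\ell\sin(X_k/\ell)+\sqrt{2h}Z_k .
\]
Its characteristic function $\phi$ therefore obeys $|\phi(t)|\le e^{-ht^2}(|\phi((1-\tau)t)|+\tau a\ell|t|)$. Iterate this $n=\lfloor1/(2\tau)\rfloor+1$ times, noting that $\frac12\le(1-\tau)^i\le1$ for $i<n$. At $t=kN/\sqrt h$, with $k$ a nonzero integer and $q=e^{-k^2N^2/4}\le\frac12$, we obtain
\[
|\phi(kN/\sqrt h)|\le q^n+2q|k|a\tau\le q\,(9\tau^2+2|k|a\tau)\le a\tau\,q\,(9N\sqrt{h_1}+2|k|).
\]
Here we used $2^{1-n}\le9/(4n^2)\le9\tau^2$.

As a function of $U_0$, the quantity $\cos(X_0/\ell)$ is smooth, bounded by one, and periodic with period $2\pi\ell(1+\theta h)=2\pi\sqrt h/N$. Its mean over a period is
\[
\frac1{2\pi\ell(1+\theta h)}\int_0^{2\pi\ell}\cos(x/\ell)\,(1+\theta hu''(x))\,\dd x=-\frac{\theta a\tau}2 .
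\]
Expanding in a Fourier series gives
\[
\big|\pi^u_{h,\theta}(\chi)/\ell+\theta a\tau/2\big|\le\sum_{k\ne0}|\phi(kN/\sqrt h)| .
\]
For $N$ large enough, this sum and the left side of \eqref{eq:true} are each at most $a\tau/32$. Then $\Delta\ge a\tau\ell/16\gtrsim\min\{h^{3/2},Lh^2\}$. The better of the examples (a) and (c) has $\Delta\ge c\,b_L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (ii), take $f(y)=\sum_{i=1}^du(y_i)$, which satisfies both assumptions. Under any coupling of $\pi_{h,\theta}$ and $\pi$, each coordinate contributes at least $\Delta^2$ to the squared distance. So $W_2(\pi_{h,\theta},\pi)\ge\Delta\sqrt d$.

For (i), apply Lemma~\ref{lem:1d} with $L=\infty$. Let $\bar\chi=\chi-\pi^u(\chi)$ and $n=d-1$. For $(x,y)\in\R\times\R^n$, define
\[
f(x,y)=\sum_{i=1}^n\Big[\frac{w^2}2+u(y_i)+\frac\ell{12}\sin(w/\ell)\,\bar\chi(y_i)\Big],\qquad w=2\sqrt{m/n}\;x .
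\]
In the variables $(w,y_i)$, the last term in the bracket has a Hessian of spectral norm at most $1/4$. So each summand has Hessian between $\frac14I$ and $\frac74I$. Thus $\nabla^2f$ lies between $\frac14$ and $\frac74$ times $\mathrm{diag}(4m,1,\dots,1)$, and Assumption~\ref{ass:1} holds.

Consider either the stationary diffusion or the stationary scheme for $f$. In both cases $\E\partial_xf=0$ and the $y_i$ are exchangeable, so
\begin{equation}\label{eq:balance}
\E w+\tfrac1{12}\E[\cos(w/\ell)\bar\chi(y_1)]=0 .
\end{equation}
Let $\tilde y$ be the corresponding stationary process for $u$, driven by the same noise as $y_1$. Put $D=y_1-\tilde y$ and $F=\partial_{y_1}f(x,y)-u'(\tilde y)$. Then $F=zD+e$, with $z\in[\frac12,\frac32]$ and $|e|\le|w|/12$. For the diffusion, stationarity gives $\E[DF]=0$. For the scheme, $D_{k+1}+\theta hF_{k+1}=D_k-(1-\theta)hF_k$, and stationarity gives $\E[DF]=(\frac12-\theta)h\|F\|^2$. In both cases,
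\[
0\ge\E[F(D-F/4)]\ge\tfrac7{16}\|D\|^2-\|D\|\|e\|-\tfrac14\|e\|^2,
\]
so $\|D\|\le3\|e\|\le\|w\|/4$. Since $|\cos(w/\ell)-1|\,|\bar\chi|\le2|w|$, \eqref{eq:balance} implies
\[
\big|\E w+\tfrac1{12}\E\bar\chi(\tilde y)\big|\le\tfrac14\|w\| .
\]
Under $\pi$, we have $\E\bar\chi(\tilde y)=0$, and the Poincar\'e inequality gives $\mathrm{Var}(w)\le4/n$. Hence $\|w\|\le3/\sqrt n$. Under $\pi_{h,\theta}$, we have $|\E\bar\chi(\tilde y)|=\Delta$, and hence $\|w\|\ge\Delta/15$. Comparing the second moments of $x$ gives
\[
W_2(\pi_{h,\theta},\pi)\ge\frac{\Delta\sqrt n/15-3}{2\sqrt m},
\]
which is at least $c\,b_\infty\sqrt{d/m}$ once $d\ge Cb_\infty^{-2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:inexact} (Inexact Algorithm)}

By \eqref{eq:contract} and two uses of the triangle inequality,
\[
W_2(\nu_n,\pi)\le\kappa_h\rho^nW_2(\nu_0,\pi)+\frac{h\epsilon}{(1-\rho)(1+\theta hm)}+(1+\kappa_h\rho^n)\,W_2(\pi_{h,\theta},\pi).
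\]
Theorem~\ref{thm:upper} bounds the last term. \qed

\end{document}
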